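# Dynamic Programming for Robust Satisficing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing Markov decision processes (RSMDPs), introduced by Ruan et al. (2023), meet a target return while minimizing the constraint violation caused by a misspecified transition kernel. With $S$ states and $A$ actions, their known reformulation has $\Theta(S^3A)$ variables. The known algorithm, designed for the $L_\infty$-norm, converges at rate $O(1/K)$ and spends $\tilde O(S^3A)$ operations on each of its $K$ iterations. Whether dynamic programming applies was left open. We show that it does: for every rectangular distance, an RSMDP reduces exactly to a contracting Bellman equation in $S$ unknowns and a search over one scalar. For the $L_\infty$-norm, this gives an exactly feasible, $\varepsilon$-optimal solution in $\tilde O(m/(1-\gamma))$ operations in total, where $m\le S^2A$ counts the nonzero transition probabilities and $\gamma$ is the discount factor. We also give a reformulation with $O(S^2A)$ variables for every absolute norm, and an algorithm with total cost $\tilde O(Sm+S^3)$ for every $L_q$-norm. Both running times are polylogarithmic in $1/\varepsilon$.

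## 1. Introduction

The transition kernel of a Markov decision process (MDP) is usually estimated from data, and a policy that is optimal for the estimate can perform poorly. Robust MDPs (RMDPs) guard against this by optimizing the worst case over an ambiguity set. Much of their appeal is computational, since rectangular ambiguity sets preserve the Bellman equation (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013).

Building on robust satisficing (Long et al., 2023), Ruan et al. (2023) proposed RSMDPs, in which the user specifies a target return instead of an ambiguity set. Their Theorem 3.2 rewrites an RSMDP as a conic program with more than $S^3A$ variables. For the $L_\infty$-norm, their Theorem 4.2 and Proposition 4.6 give a primal-dual algorithm (PDA) with rate $O(1/K)$ and cost $\tilde O(S^3A)$ per iteration. Their Appendix E names the absence of a dynamic programming method as a limitation.

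This paper removes that limitation and improves both theorems. The starting point is that the soft constraint of a state involves only the probabilities of entering that state. We make three contributions.

(*i*). For every rectangular distance, including the $L_\infty$-norm, we reduce RSMDPs to a Bellman equation (Theorem 3.1). Under the $L_\infty$-norm the equation has a closed form, and some optimal policy randomizes in at most one state (Corollary 3.2).

(*ii*). We solve $L_\infty$ RSMDPs to high accuracy, with exact feasibility, in $\tilde O(m/(1-\gamma))$ operations (Theorem 4.1). For fixed $\gamma$, this is nearly linear in the size of the input.

(*iii*). For every absolute norm, we shrink the conic program by a factor of order $S$ (Theorem 3.3). For every $L_q$-norm, we solve it in $\tilde O(Sm+S^3)$ operations (Theorem 4.2). Up to logarithmic factors, this is no more than the cost of one PDA iteration.

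Section 2 fixes the setting, Section 3 gives the reformulations, and Section 4 gives the algorithms. All proofs are in Appendix A.

**Notations.** We write $\mathbf e$ for the all-ones vector, $\mathbf e_s$ for a standard basis vector, $\Delta^n$ for the probability simplex, and $[x]_+=\max\{x,0\}$. Vector inequalities are componentwise. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $1/q+1/q^*=1$. Running times count arithmetic operations, comparisons and elementary functions on real numbers.

### Related Work

**RMDPs.** Recent work gives fast algorithms for $s$-rectangular RMDPs (Ho et al., 2026) and strongly polynomial algorithms at fixed discount (Asadi et al., 2026; Zhong & Ye, 2026). These results optimize a worst-case return over a given set and do not cover the RSMDP objective. The closest work, and the best earlier RSMDP bounds known to us, are those of Ruan et al. (2023). Our value function corresponds to the multiplier $\lambda$ in their Proposition 4.1.

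**Constrained MDPs.** Pricing one constraint and then randomizing in one state is classical (Beutler & Ross, 1985; Altman, 1999). Ying et al. (2022) use bisection on the price. We borrow these devices. What is new here is that the remaining problem, with its infinitely many soft constraints, obeys a Bellman equation.

**Cutting planes.** Theorem 4.2 uses the method of Lee et al. (2015). Passing to a low-dimensional saddle-point problem follows Jiang et al. (2020), and recovering a primal solution by averaging follows Nemirovski et al. (2010).

## 2. Preliminaries

An MDP has $S\ge2$ states, $A$ actions, rewards $r\in\mathbb R_+^{SA}$, a discount factor $\gamma\in(0,1)$ and a strictly positive initial distribution $d$. The set of transition kernels is $\mathcal P=(\Delta^S)^{SA}$. The empirical kernel $\hat p\in\mathcal P$ has $m$ nonzero entries, so $SA\le m\le S^2A$. Put $H=1/(1-\gamma)$ and $\bar r=\|r\|_\infty$.

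We index state-action pairs by $i=(s,a)$. For a kernel $p$, the block $p_s=(p_{s,a})_a$ collects the transitions out of $s$, and the column $p^s=(p_{i,s})_i$ collects the transitions into $s$. With $u_s=(u_{s,a})_a$, the optimal nominal return is (Puterman, 2014)

$$Z_{\rm N}=\max\{r^\top u:\ u\in\mathbb R_+^{SA},\ \ \mathbf e^\top u_s-d_s-\gamma u^\top\hat p^s\le0\ \ \forall s\}.\tag{1}$$

A solution $u$ encodes the policy $\pi_s=u_s/\mathbf e^\top u_s$. Summing the constraints gives $\mathbf e^\top u\le H$, and hence $Z_{\rm N}\le\bar rH$.

## 3. Robust Satisficing MDPs

### 3.1. Model

Let $\ell(p)\ge0$ be the distance from $p$ to $\hat p$, with $\ell(\hat p)=0$. Let $\mathcal X$ be the convex set of pairs $(u,k)\in\mathbb R_+^{SA}\times\mathbb R_+^S$ such that

$$\mathbf e^\top u_s-d_s-\gamma u^\top p^s\le k_s\,\ell(p)\qquad\forall p\in\mathcal P,\ \forall s.\tag{2}$$

Given weights $w$ and a target $\tau$, the RSMDP of Ruan et al. (2023) is

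$$Z(\tau)=\inf\{w^\top k:\ (u,k)\in\mathcal X,\ r^\top u\ge\tau\}.\tag{3}$$

We allow any $w\in\mathbb R^S_+$ when $\ell(p)=\|p-\hat p\|$ for a norm, and otherwise take $w$ strictly positive. Setting $p=\hat p$ in (2) shows that $u$ is feasible in (1). The problem is therefore infeasible for $\tau>Z_{\rm N}$. It is trivial for $\tau\le0$, so we assume $0<\tau\le Z_{\rm N}$.

An *$\varepsilon$-solution* is a pair that satisfies every constraint of (3) exactly and has $w^\top k\le Z(\tau)+\varepsilon$. We consider three classes of distances.

- A distance is *rectangular* if $\ell(p)=\max_s\ell_s(p_s)$, where each $\ell_s:(\Delta^S)^A\to\mathbb R_+$ is continuous, convex, and zero exactly at $\hat p_s$. The $\ell_s$ may be built from arbitrary norms, 1-Wasserstein distances or, when $\hat p>0$, KL divergences.
- A norm is *absolute* if it depends only on the absolute values of the entries. All weighted $L_q$-norms are absolute.
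- A *row-max norm* has the form $\|z\|=\max_i\|z_i\|_{(i)}$ with absolute norms $\|\cdot\|_{(i)}$ on $\mathbb R^S$. It belongs to both classes above. The $L_\infty$-norm is the main example.

### 3.2. Reformulation as a Bellman Equation

Let $\ell$ be rectangular. For states $s,s'$, an action distribution $\pi\in\Delta^A$ and $t\ge0$, define

$$g_{s,s'}(\pi,t)=\min\Big\{t\sum_a\pi_ap_{s,a,s'}:\ p_s\in(\Delta^S)^A,\ \ t\,\ell_s(p_s)\le w_{s'}\Big\}.$$

For a price $\zeta\ge0$, define the operator $T_\zeta:\mathbb R_+^S\to\mathbb R_+^S$ by

$$(T_\zeta\lambda)_s=\max_{\pi\in\Delta^A}\Big\{\zeta\,\pi^\top r_s+\gamma\sum_{s'}g_{s,s'}(\pi,\lambda_{s'})\Big\}.\tag{4}$$

This differs from a robust Bellman operator in two ways. Each successor $s'$ has its own adversary, and the radius $w_{s'}/\lambda_{s'}$ available to that adversary depends on the value function.

**Theorem 3.1.** *Let $\ell$ be rectangular.*

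*(i) For each $\zeta\ge0$, the operator $T_\zeta$ is monotone and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Denote its fixed point by $\lambda(\zeta)$.*

*(ii) The value $V(\zeta):=d^\top\lambda(\zeta)$ equals $\max\{\zeta r^\top u-w^\top k:(u,k)\in\mathcal X\}$.*

*(iii) For $0<\tau<Z_{\rm N}$,*

$$Z(\tau)=\max_{\zeta\ge0}\ \{\zeta\tau-d^\top\lambda(\zeta)\}.\tag{5}$$

The fixed points depend on neither $d$ nor $\tau$, so one family of value functions serves all initial distributions and all targets.

For a row-max norm, let

$$\kappa_{i,s}=\min\{\|z\|_{(i)}:\ z\in\mathbb R^S,\ z_s=-1,\ \mathbf e^\top z=0\}.$$

If the row norm is $L_q$, spreading the unit mass evenly is optimal. Then $\kappa_{i,s}$ equals $\kappa_q:=(1+(S-1)^{1-q})^{1/q}$, with $\kappa_\infty=1$.

**Corollary 3.2.** *For a row-max norm, the Bellman equation is*

$$\lambda_s=\max_a\Big\{\zeta r_{s,a}+\gamma\sum_{s'}\Big[\hat p_{s,a,s'}\lambda_{s'}-\frac{w_{s'}}{\kappa_{s,a,s'}}\Big]_+\Big\}\qquad\forall s.\tag{6}$$

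*For every $\tau\in(0,Z_{\rm N}]$, identity (5) holds. Moreover, some optimal policy is deterministic in all states but at most one, where it mixes two actions.*

Equation (6) has a simple reading. For each transition, the decision-maker either relies on it and pays a fixed fee, or writes it off.

### 3.3. Reformulation for Absolute Norms

The $L_q$-norms with $q<\infty$ are not rectangular, but they still admit a much smaller conic program. Given an absolute norm, define for $b\in\mathbb R^{SA}$

$$N_s(b)=\min\{\|z\|:\ z_{i,s}=-b_i,\ \mathbf e^\top z_i=0\ \ \forall i\}.$$

This is a norm. By the duality between subspaces and quotients, its dual norm is

$$N_s^*(y)=\min_{\alpha\in\mathbb R^{SA}}\|(y_i\mathbf e_s-\alpha_i\mathbf e)_i\|_*.$$

For the $L_q$-norm, $N_s=\kappa_q\|\cdot\|_q$ and $N_s^*=\|\cdot\|_{q^*}/\kappa_q$.

**Theorem 3.3.** *For an absolute norm, problem (3) is equivalent to*

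$$\begin{aligned}\min\ \ &\gamma\sum_sw_sN_s^*(y^s)\\ \text{s.t.}\ \ &\mathbf e^\top u_s\le d_s+\gamma(\hat p^s)^\top y^s&&\forall s\\ &r^\top u\ge\tau\\ &u,y^s\in\mathbb R^{SA},\ \ 0\le y^s\le u&&\forall s,\end{aligned}\tag{7}$$

*where $y_i^s$ is fixed to zero whenever $\hat p_{i,s}=0$. A feasible point of (7) gives a feasible point of (3) with the same objective value through $k_s=\gamma N_s^*(y^s)$.*

Program (7) has $m+SA$ variables. Writing $N_s^*$ in terms of the original dual norm adds $S^2A$ variables, and this step is unnecessary for $L_q$-norms.

## 4. Algorithms

In this section $\tau<Z_{\rm N}$. We fix a margin $\Delta>0$ and a bound $C$ such that some $(u^\circ,k^\circ)\in\mathcal X$ satisfies

$$r^\top u^\circ\ge\tau+\Delta,\qquad w^\top k^\circ\le C.\tag{8}$$

For an $L_q$-norm, any $\Delta\in(0,Z_{\rm N}-\tau]$ and $C=1+H\|w\|_1$ will do. Indeed, take $u^\circ$ optimal in (1) and $k^\circ=H\mathbf e$, and note that $(u^\circ)^\top(\hat p^s-p^s)\le H\|p-\hat p\|_q$.

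The notation $\tilde O$ hides factors polylogarithmic in $S$, $A$, $H$, $1+\bar r$, $1+C$, $1/\min_sd_s$, $1/\Delta$ and $1/\varepsilon$.

### 4.1. Solving Rectangular RSMDPs via Value Iteration

We first explain how a value function yields a feasible pair. A *certificate* for $(s,s',\pi)$ is a pair of numbers $\phi,h\ge0$ such that

$$\sum_a\pi_ap_{s,a,s'}\ge\phi-h\,\ell_s(p_s)\qquad\forall p_s\in(\Delta^S)^A.$$

A *plan* consists of a policy $(\pi_s)_s$ and a certificate $(\phi_{s,s'},h_{s,s'})$ for each $(s,s',\pi_s)$. Its transition matrix and net reward are

$$\Phi=(\phi_{s,s'})_{s,s'},\qquad\tilde r_s=\zeta\pi_s^\top r_s-\gamma\sum_{s'}w_{s'}h_{s,s'}.$$

Taking $p_s=\hat p_s$ gives $\phi_{s,s'}\le\sum_a\pi_{s,a}\hat p_{s,a,s'}$. Thus $\Phi$ is substochastic and has at most $m$ nonzero entries.

A plan is *greedy at $\lambda$* if $\tilde r+\gamma\Phi\lambda=T_\zeta\lambda$. Greedy plans exist by Lemma A.1. In (6), one takes a maximizing action, the certificate $(\hat p_{s,a,s'},1/\kappa_{s,a,s'})$ for each positive bracket, and the certificate $(0,0)$ for the other brackets.

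A plan and a vector $x\in\mathbb R_+^S$ define the pair

$$u_s=x_s\pi_s,\qquad k_{s'}=\gamma\sum_sx_sh_{s,s'}.\tag{9}$$

This pair lies in $\mathcal X$ whenever $x\le d+\gamma\Phi^\top x$ (Lemma A.2). A truncated Neumann series satisfies this inequality, so we obtain exact feasibility without solving a linear system.

**Algorithm 1** Value iteration with bisection for problem (3)

*Subroutine* $\mathrm{Respond}(\zeta)$:

1. Set $L=\lceil H\ln(2+4\zeta\bar rH/\varepsilon)\rceil$ and $\lambda=T_\zeta^L0$.
2. Choose a plan that is greedy at $\lambda$.
3. Return the pair (9) with $x=\sum_{t=0}^{L-1}(\gamma\Phi^\top)^td$.

*Main routine:*

1. Set $(\zeta^-,u^-,k^-)=(0,0,0)$.
2. Let $\zeta^+$ be the first of $1,2,4,\dots$ whose response $(u^+,k^+)$ has $r^\top u^+\ge\tau$.
3. While $\zeta^+-\zeta^->\varepsilon/(2\bar rH)$, compute the response $(u,k)$ at the midpoint $\zeta$. Replace $(\zeta^+,u^+,k^+)$ by $(\zeta,u,k)$ if $r^\top u\ge\tau$, and replace $(\zeta^-,u^-,k^-)$ otherwise.
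4. Output the convex combination of $(u^-,k^-)$ and $(u^+,k^+)$ whose return is $\tau$.

A *Bellman update* is one evaluation of $T_\zeta$ together with a greedy plan.

**Theorem 4.1.** *Let $\ell$ be rectangular, let $\varepsilon>0$, and put*

$$\Lambda=\ln\Big[\Big(2+\frac{C+\varepsilon}{\Delta}\Big)\Big(2+\frac{\bar rH}{\varepsilon}\Big)\Big].$$

*Algorithm 1 returns an $\varepsilon$-solution using $O(H\Lambda^2)$ Bellman updates and $O(mH\Lambda^2)$ further operations. For the $L_\infty$-norm, and for any row-max norm whose constants $\kappa_{i,s}$ are given, its total cost is*

$$O\Big(\frac{m\,\Lambda^2}{1-\gamma}\Big).$$

The algorithm is deterministic and does not need to know $\Delta$ or $C$.

### 4.2. Solving $L_q$ RSMDPs via Cutting Planes

For an $L_q$-norm, we attach one scale variable to each norm in (7) and one multiplier to each of the $S+1$ coupling constraints. Once these $2S+1$ numbers are fixed, the problem separates over state-action pairs. Each piece is then solved by a breakpoint search like the interval search of Ruan et al. (2023).

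**Theorem 4.2.** *Let $\ell(p)=\|p-\hat p\|_q$ with $1\le q\le\infty$. Given $\varepsilon\in(0,1)$ and $\Delta\in(0,Z_{\rm N}-\tau]$, a randomized algorithm returns an $\varepsilon$-solution in an expected $\tilde O(Sm+S^3)$ operations, uniformly in $q$.*

The next result indicates why finite $q$ is harder. Even at a fixed discount factor, it contains convex hull membership, a problem to which general linear programming reduces (De Loera et al., 2020).

**Proposition 4.3.** *Fix $q\in[1,\infty)$ and $\gamma\in(0,1)$. Given $a_1,\dots,a_A\in\mathbb R^n$, one can construct in $O(nA)$ operations an $L_q$ RSMDP and a number $Z_0$ such that $Z(\tau)\ge Z_0$, with equality if and only if $0\in\operatorname{conv}\{a_1,\dots,a_A\}$.*

## 5. Conclusion and Future Work

RSMDPs with rectangular distances obey a Bellman equation. Under the $L_\infty$-norm, they can be solved at the cost of nominal value iteration, up to logarithmic factors. Under any $L_q$-norm, they can be solved to high accuracy at the cost of polylogarithmically many PDA iterations. Equation (6) also offers a starting point for sample-based methods and function approximation.

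## A. Technical Results and Proofs

### A.1. Proofs of Results in Section 3

Certificates and plans are defined in Section 4.1.

**Lemma A.1.** *Fix $s,s',\pi$ and $t\ge0$. Every certificate satisfies $g_{s,s'}(\pi,t)\ge\phi t-w_{s'}h$, and some certificate attains equality. Consequently, for each $\lambda\ge0$, every plan satisfies $\tilde r+\gamma\Phi\lambda\le T_\zeta\lambda$, and some plan is greedy at $\lambda$.*

*Proof.* Write $P(p_s)=\sum_a\pi_ap_{s,a,s'}$. If $t\ell_s(p_s)\le w_{s'}$, then

$$tP(p_s)\ge\phi t-ht\ell_s(p_s)\ge\phi t-w_{s'}h.$$

This proves the inequality. For equality there are three cases.

If $t=0$, take $(\phi,h)=(0,0)$.

If $t>0$ and $w_{s'}>0$, then $\hat p_s$ strictly satisfies $\ell_s(p_s)\le w_{s'}/t$. By Slater's theorem there is $h\ge0$ with

$$g_{s,s'}(\pi,t)/t=\phi-hw_{s'}/t,\qquad\text{where }\ \phi:=\min_{p_s}\{P(p_s)+h\ell_s(p_s)\}\ge0.$$

The pair $(\phi,h)$ is a certificate by the definition of $\phi$.

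If $t>0$ and $w_{s'}=0$, then $\ell$ comes from a norm and only $\hat p_s$ is feasible. Take $\phi=P(\hat p_s)$, and let $h$ be a Lipschitz constant of $P$ for that norm.

Finally, $g_{s,s'}(\cdot,t)$ is a minimum of uniformly Lipschitz functions, so the maximum in (4) is attained. Maximizers, together with certificates attaining equality at $t=\lambda_{s'}$, form a greedy plan. □

**Lemma A.2.** *For any plan and any $x\ge0$ with $x\le d+\gamma\Phi^\top x$, the pair (9) lies in $\mathcal X$ and satisfies $\zeta r^\top u-w^\top k=\tilde r^\top x$.*

*Proof.* Since $\ell_s(p_s)\le\ell(p)$, the certificates give, for every $p$ and $s'$,

$$\gamma u^\top p^{s'}\ge\gamma(\Phi^\top x)_{s'}-k_{s'}\ell(p)\ge x_{s'}-d_{s'}-k_{s'}\ell(p).$$

This is (2). The identity follows from the definitions. □

**Proof of Theorem 3.1.** (*i*) Let $0\le t\le t'$. Apply Lemma A.1 first with a certificate that is tight at $t$, and then with one that is tight at $t'$. Since $0\le\phi\le\sum_a\pi_a\hat p_{s,a,s'}$ for every certificate,

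$$0\le g_{s,s'}(\pi,t')-g_{s,s'}(\pi,t)\le(t'-t)\sum_a\pi_a\hat p_{s,a,s'}.$$

The coefficients on the right sum to one over $s'$. Hence, for each $\pi$, the expression in (4) is nondecreasing and $\gamma$-Lipschitz in $\lambda$. Taking the maximum over $\pi$ preserves both properties.

(*ii*) Write $\lambda=\lambda(\zeta)$. Let $(u,k)\in\mathcal X$, and write $u_s=x_s\pi_s$ with $x_s\ge0$ and $\pi_s\in\Delta^A$.

Fix $s'$. For each $s$, choose a block $p_s$ attaining $g_{s,s'}(\pi_s,\lambda_{s'})$. By rectangularity, the kernel $p$ made of these blocks satisfies $\lambda_{s'}\ell(p)\le w_{s'}$. Multiplying constraint (2) for $s'$ and this $p$ by $\lambda_{s'}$ gives

$$w_{s'}k_{s'}\ge\lambda_{s'}(x_{s'}-d_{s'})-\gamma\sum_sx_s\,g_{s,s'}(\pi_s,\lambda_{s'}).$$

Summing over $s'$ and using $\lambda=T_\zeta\lambda$, we obtain

$$w^\top k\ge\sum_sx_s\Big(\lambda_s-\gamma\sum_{s'}g_{s,s'}(\pi_s,\lambda_{s'})\Big)-d^\top\lambda\ge\zeta r^\top u-V(\zeta).$$

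Conversely, take any plan and let $x=(I-\gamma\Phi^\top)^{-1}d\ge d$. By Lemma A.2, the pair (9) lies in $\mathcal X$ and

$$V(\zeta)-(\zeta r^\top u-w^\top k)=x^\top(\lambda-\gamma\Phi\lambda-\tilde r).\tag{10}$$

The right-hand side vanishes when the plan is greedy at $\lambda$.

(*iii*) Scale an optimal solution of (1) by a factor $\theta\in(\tau/Z_{\rm N},1)$, and call the result $u$. At $p=\hat p$, the left-hand side of (2) is at most $-(1-\theta)d_s<0$. It therefore stays negative on a relatively open neighborhood of $\hat p$. On the compact complement of that neighborhood, it is bounded and $\ell$ is bounded away from zero.

Thus $(u,k)\in\mathcal X$ for large $k$, and $r^\top u>\tau$. Slater's theorem applies to the single constraint $r^\top u\ge\tau$ over the convex set $\mathcal X$. Together with (*ii*), it gives (5). □

Absolute norms are monotone, meaning that $|z|\le|z'|$ implies $\|z\|\le\|z'\|$, and their duals are absolute (Bauer et al., 1961). Changing the sign of an entire row of $z$ shows that $N_s$ is absolute. Hence $N_s$ and $N_s^*$ are both monotone.

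**Lemma A.3.** *Fix an absolute norm and a state $s$.*

*(a) For $p\in\mathcal P$, the vector $b=[\hat p^s-p^s]_+$ satisfies $0\le b\le\hat p^s$, $p^s\ge\hat p^s-b$ and $N_s(b)\le\|p-\hat p\|$.*

*(b) For $0\le b\le\hat p^s$, there is $p\in\mathcal P$ with $p^s=\hat p^s-b$ and $\|p-\hat p\|\le N_s(b)$.*

*Proof.* (a) Only the last inequality needs an argument. The array $p-\hat p$ is feasible in the definition of $N_s(\hat p^s-p^s)$, and $N_s$ is monotone.

(b) Let $z$ attain $N_s(b)$. In row $i$, the entries outside column $s$ sum to $b_i\ge0$, so their positive parts sum to at least $b_i$. Replace these entries by their positive parts, scaled by a factor in $[0,1]$ so that they sum to $b_i$. The resulting array $z'$ satisfies $|z'|\le|z|$, and $p=\hat p+z'$ lies in $\mathcal P$. □

**Proof of Corollary 3.2.** Minimizing row by row gives $N_{s'}(b)=\max_i\kappa_{i,s'}|b_i|$. By Lemma A.3(a),

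$$p_{s,a,s'}\ge\hat p_{s,a,s'}-\ell_s(p_s)/\kappa_{s,a,s'}.$$

Hence $(\hat p_{s,a,s'},1/\kappa_{s,a,s'})$ is a certificate for action $a$, as is $(0,0)$. By Lemma A.3(b), for every radius $\rho\ge0$, a single block within distance $\rho$ attains $p_{s,a,s'}=[\hat p_{s,a,s'}-\rho/\kappa_{s,a,s'}]_+$ for all $a$. Therefore

$$g_{s,s'}(\pi,t)=\sum_a\pi_a[\hat p_{s,a,s'}t-w_{s'}/\kappa_{s,a,s'}]_+.$$

This expression is linear in $\pi$, which proves (6).

Call a plan *pure* if its policy is deterministic and it uses only the two certificates above. There are finitely many pure plans. Let $R_j=r^\top u$ and $W_j=w^\top k$ be the return and cost of pure plan $j$, with $x=(I-\gamma\Phi^\top)^{-1}d$ in (9). Since a greedy pure plan always exists, Theorem 3.1(*ii*) and (10) give

$$V(\zeta)=\max_j\{\zeta R_j-W_j\}.$$

A deterministic optimal nominal policy that uses the first certificate everywhere has return $Z_{\rm N}\ge\tau$. So the concave piecewise linear function $\zeta\tau-V(\zeta)$ attains its maximum at some $\zeta^*\ge0$. By Theorem 3.1(*ii*), this maximum is at most $Z(\tau)$.

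Call a pure plan *active* if it attains $V(\zeta^*)$. The right derivative at $\zeta^*$ shows that some active plan has return at least $\tau$. If $\zeta^*=0$, this plan has cost $-V(0)=0$, and both claims follow. Otherwise, the left derivative gives an active plan with return at most $\tau$.

In (10), we have $x>0$, and the vector in parentheses is nonnegative by Lemma A.1. A pure plan is therefore active exactly when it is greedy at $\lambda(\zeta^*)$, which is a separate condition at each state. We can thus move from one of our two plans to the other, one state at a time, through active plans.

Two consecutive plans on this path have returns that bracket $\tau$. The convex combination of their pairs with return $\tau$ lies in $\mathcal X$ and has cost $\zeta^*\tau-V(\zeta^*)\le Z(\tau)$. It is therefore optimal, (5) holds, and its policy has the stated form. □

**Proof of Theorem 3.3.** Fix $u,k\ge0$. By Lemma A.3, the constraints (2) for state $s$ hold if and only if

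$$\mathbf e^\top u_s-d_s\le\min_{0\le b\le\hat p^s}\{\gamma u^\top(\hat p^s-b)+k_sN_s(b)\}.$$

Let $\mathcal Y=\{y\ge0:\gamma N_s^*(y)\le k_s\}$. Since $N_s^*$ is absolute, $k_sN_s(b)=\max_{y\in\mathcal Y}\gamma y^\top b$ for $b\ge0$. By the minimax theorem, the right-hand side above equals

$$\max_{y\in\mathcal Y}\ \min_{0\le b\le\hat p^s}\gamma\{u^\top\hat p^s+(y-u)^\top b\}=\max_{y\in\mathcal Y}\ \gamma\sum_i\hat p_{i,s}\min\{u_i,y_i\}.$$

Replace $y_i$ by $\min\{u_i,y_i\}$, and by zero when $\hat p_{i,s}=0$. This preserves the sum and, by monotonicity, keeps $y$ in $\mathcal Y$.

Hence (2) holds for $s$ exactly when some $y^s$ with the prescribed zeros satisfies

$$0\le y^s\le u,\qquad\mathbf e^\top u_s\le d_s+\gamma(\hat p^s)^\top y^s,\qquad\gamma N_s^*(y^s)\le k_s.$$

Minimizing over $k$ gives (7). □

### A.2. Proofs of Results in Section 4

**Proof of Theorem 4.1.** *Accuracy of a response.* The vector $x$ in $\mathrm{Respond}(\zeta)$ satisfies $d+\gamma\Phi^\top x=x+(\gamma\Phi^\top)^Ld\ge x$. The response therefore lies in $\mathcal X$ by Lemma A.2.

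Monotonicity and contraction give

$$0\le\lambda\le T_\zeta\lambda\le\lambda(\zeta),\qquad\|\lambda(\zeta)\|_\infty\le\zeta\bar rH,\qquad\|\lambda(\zeta)-\lambda\|_\infty\le\gamma^L\zeta\bar rH.$$

Because the plan is greedy, $\tilde r=T_\zeta\lambda-\gamma\Phi\lambda\ge(I-\gamma\Phi)\lambda$. Using $\gamma^L\le e^{-L/H}$, we obtain

$$\zeta r^\top u-w^\top k=\tilde r^\top x\ge d^\top\lambda-d^\top(\gamma\Phi)^L\lambda\ge V(\zeta)-2\gamma^L\zeta\bar rH\ge V(\zeta)-\frac\varepsilon2.\tag{11}$$

The initial pair $(0,0)$ lies in $\mathcal X$ and satisfies the same final bound at $\zeta=0$.

*Accuracy of the output.* Put $R^\pm=r^\top u^\pm$. The algorithm maintains $R^-<\tau\le R^+$. The output is therefore well defined, and it is feasible because $\mathcal X$ is convex. By (11) and the bound $\zeta\tau-V(\zeta)\le Z(\tau)$,

$$w^\top k^\pm\le Z(\tau)+\zeta^\pm(R^\pm-\tau)+\varepsilon/2.$$

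Let $\theta$ be the weight of $(u^+,k^+)$ in the output, so that $\theta(R^+-\tau)=(1-\theta)(\tau-R^-)$. Since $R^+\le\bar rH$, the output has cost at most

$$Z(\tau)+\theta(R^+-\tau)(\zeta^+-\zeta^-)+\varepsilon/2\le Z(\tau)+\varepsilon.$$

*Running time.* By (8), $V(\zeta)\ge\zeta(\tau+\Delta)-C$. Then (11) shows that the response has return at least $\tau$ once $\zeta\ge(C+\varepsilon)/\Delta$. Every price used is thus at most $\max\{1,2(C+\varepsilon)/\Delta\}$.

It follows that doubling and bisection make $O(\Lambda)$ calls, each with $L=O(H\Lambda)$. A call needs $L+1$ Bellman updates and $O(mL)$ further operations. For a row-max norm, an update costs $O(m)$ by (6), because brackets with $\hat p_{s,a,s'}=0$ vanish. □

The proof of Theorem 4.2 uses the following published result.

**Theorem A.4** (Lee et al., 2015, Theorem 31). *Let $\mathcal K\subseteq[-1,1]^n$. Suppose an oracle, given $z$, either asserts $z\in\mathcal K$ or returns $F\ne0$ with $\mathcal K\subseteq\{z':F^\top(z'-z)\le0\}$. For $\delta\in(0,1)$, there is an algorithm that uses, in expectation, $O(n\log(n/\delta))$ oracle calls and $n^3\log^{O(1)}(n/\delta)$ further operations. It finds either a point of $\mathcal K$ or a polytope with these properties:*

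- *It has $O(n)$ constraints, each a constraint of the cube or a relaxation of a returned halfspace.*
- *Its intersection with the cube has width $O(n\delta\log(n/\delta))$ in some direction.*

**Lemma A.5.** *Let $B\subset\mathbb R^n$ be a full-dimensional box and let $\rho\in(0,1)$. Suppose $F:B\to\mathbb R^n$ satisfies $|F(z)^\top(z'-z'')|\le D$ for all $z,z',z''\in B$. With an expected $O(n\log(n/\rho))$ evaluations of $F$ and $n^3\log^{O(1)}(n/\rho)$ further operations, one can find $O(n)$ points $z_t\in B$ such that*

$$\min_tF(z_t)^\top(z_t-z)\le\rho D\qquad\forall z\in B.$$

*Proof.* After an affine change of variables, $B=[-1,1]^n$. Apply Theorem A.4 with $\mathcal K=\emptyset$, choosing $\delta$ so that the final width is below $2\rho$. Answer a query $z\in B$ by $F(z)$, and a query outside $B$ by the outer normal of a violated face. If $F(z)=0$ ever occurs, that point alone suffices.

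Otherwise, keep the queries in $B$ that contribute a constraint to the final polytope. For $z\in B$, the cube $(1-\rho)z+\rho B\subseteq B$ has width at least $2\rho$ in every direction, so it is not contained in the polytope. Thus

$$F(z_t)^\top\big((1-\rho)z+\rho z'-z_t\big)>0$$

for some $t$ and some $z'\in B$. Rearranging gives $F(z_t)^\top(z_t-z)<\rho F(z_t)^\top(z'-z)\le\rho D$. □

**Proof of Theorem 4.2.** Put $C=1+H\|w\|_1$. By Theorem 3.3, it suffices to solve (7). Write $v=(u,y)$. The objective is

$$f_0(v)=\sum_sc_s\|y^s\|_{q^*},\qquad c_s=\gamma w_s/\kappa_q\in[0,w_s].$$

Feasible points have $\|y^s\|_1\le H$, so $f_0\le C$ on the feasible set, whatever the exponent.

*Step 1: the endpoints $q=1$ and $q=\infty$.* Changing $1/q^*$ by $\delta$ changes a norm on $\mathbb R^{SA}$ by a factor of at most $(SA)^\delta$. With $c$ held fixed, $f_0$ then changes by at most $\delta C\ln(SA)$ on the feasible set. For $\delta=\varepsilon/(4C\ln(SA))$, an $\varepsilon/2$-optimal point of the modified problem is $\varepsilon$-optimal for the original one.

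It therefore suffices to treat $1<q<\infty$ with arbitrary $c_s\in[0,w_s]$. Below, $Z$ denotes the optimal value of that problem as a function of the target.

*Step 2: reduction to a penalized problem.* Set

$$\eta=\frac{\varepsilon}{4C},\qquad\tau'=\tau+\eta\Delta,\qquad\theta=\frac{\eta\Delta}{1+\bar rH},\qquad\nu=\theta\min_sd_s,\qquad M=\frac{2C}{\nu}.$$

The function $Z$ is convex and nonnegative, and $Z(\tau+\Delta)\le C$. Hence $Z(\tau')\le Z(\tau)+\varepsilon/4$.

Let $Y$ be the set of $v$ that have the prescribed zeros and satisfy $0\le y^s\le u\le H\mathbf e$ for all $s$. Define $G(v)\in\mathbb R^{S+1}$ by

$$G_0(v)=\tau'-r^\top u,\qquad G_s(v)=\mathbf e^\top u_s-d_s-\gamma(\hat p^s)^\top y^s.$$

We claim that it is enough to find $\bar v\in Y$ with

$$f_0(\bar v)+M\|[G(\bar v)]_+\|_1\le Z(\tau')+3\varepsilon/4.\tag{12}$$

The right-hand side is at most $2C$, so (12) implies $G(\bar v)\le\nu\mathbf e$. The point $(1-\theta)\bar v$ then satisfies the flow constraints, because $(1-\theta)(d_s+\nu)\le d_s$. Its return is at least $\tau'-\theta\tau'-\nu\ge\tau'-\theta(\bar rH+1)=\tau$. Its cost is at most $Z(\tau)+\varepsilon$. This proves the claim.

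*Step 3: separating the norms.* For $\sigma>0$, let

$$\psi(y,\sigma)=\max_{0\le b\le1}\{by-\sigma b^q/q\}.$$

This function is jointly convex. The maximizer $b=\min\{1,([y]_+/\sigma)^{1/(q-1)}\}$ is unique, so $\psi$ is differentiable with gradient $(b,-b^q/q)$. For $\sigma\in\mathbb R^S$ with positive entries, define

$$f(v,\sigma)=\sum_sc_s\Big(\frac{\sigma_s}q+\sum_i\psi(y_i^s,\sigma_s)\Big).$$

Choosing $b\ge0$ with $\|b\|_q=1$ and $b^\top y^s=\|y^s\|_{q^*}$ shows that $f(v,\sigma)\ge f_0(v)$ on $Y$. Dropping the constraint $b\le1$ gives $\psi(y,\sigma)\le\sigma(y/\sigma)^{q^*}/q^*$ for $y\ge0$. Hence the $s$-th bracket is at most $\sigma_s$ whenever $\sigma_s\ge\|y^s\|_{q^*}$.

Let $v^*$ be optimal for the target $\tau'$, and let $\sigma_s^*$ be $\eta$ plus the $q^*$-norm of its component $y^s$. Then $\sigma^*\in[\eta,H+\eta]^S$ and

$$f(v^*,\sigma^*)\le Z(\tau')+\varepsilon/4.\tag{13}$$

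*Step 4: the oracle.* Let $B=[\eta,H+\eta]^S\times[0,M]^{S+1}$. For $z=(\sigma,\mu)\in B$, let $v$ minimize $f(\cdot,\sigma)+\mu^\top G(\cdot)$ over $Y$, and set

$$F(z)=(\nabla_\sigma f(v,\sigma),\,-G(v)).$$

The minimization separates over the pairs $i=(s,a)$. The terms belonging to $i$ are

$$(\mu_s-\mu_0r_i)u_i+\sum_{s':\hat p_{i,s'}>0}\chi_{s'}(y_i^{s'}),\qquad\chi_{s'}(y)=c_{s'}\psi(y,\sigma_{s'})-\gamma\mu_{s'}\hat p_{i,s'}y.$$

If $\gamma\mu_{s'}\hat p_{i,s'}\ge c_{s'}$, then $u_i$ minimizes $\chi_{s'}$ on $[0,u_i]$. Otherwise the minimizer is $\min\{u_i,\sigma_{s'}(\gamma\mu_{s'}\hat p_{i,s'}/c_{s'})^{q-1}\}$. After substitution, the derivative in $u_i$ is

$$\mu_s-\mu_0r_i+\sum_{s':\hat p_{i,s'}>0}\min\{0,\chi_{s'}'(u_i)\}.$$

As a function of $u_i^{1/(q-1)}$, this is continuous, nondecreasing and piecewise linear, with at most one breakpoint per successor. Sorting and scanning the breakpoints gives an exact minimizer on $[0,H]$. One evaluation of $F$ thus costs $O(m\log S)$.

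We have $|\partial f/\partial\sigma_s|\le c_sSA$. The entries of $G$ on $Y$ and the side lengths of $B$ are also polynomially bounded in the parameters listed in Section 4. Lemma A.5 therefore applies with an explicit $D$ satisfying $\log D=\tilde O(1)$, independently of $q$. Choose $\rho=\min\{1/2,\varepsilon/(4D)\}$. In an expected $\tilde O(Sm+S^3)$ operations, we obtain $O(S)$ points $z_t=(\sigma_t,\mu_t)$ and their minimizers $v_t$.

*Step 5: recovering a solution.* The function $f+\mu_t^\top G$ is convex and differentiable in $(v,\sigma)$. Its gradient inequality at $(v_t,\sigma_t)$, the optimality of $v_t$ over $Y$, and $G(v^*)\le0$ together give

$$f(v^*,\sigma^*)\ge f(v_t,\sigma_t)+\mu_t^\top G(v_t)+\nabla_\sigma f(v_t,\sigma_t)^\top(\sigma^*-\sigma_t).$$

Combining this with $f\ge f_0$ and (13), we get, for every $\mu\in[0,M]^{S+1}$,

$$F(z_t)^\top\big(z_t-(\sigma^*,\mu)\big)\ge f_0(v_t)+\mu^\top G(v_t)-Z(\tau')-\varepsilon/4.$$

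Lemma A.5 now yields $\max_\mu\min_t\{f_0(v_t)+\mu^\top G(v_t)\}\le Z(\tau')+\varepsilon/2$. By the minimax theorem, the same bound holds for the minimum, over probability vectors $\xi$, of

$$J(\xi)=\sum_t\xi_tf_0(v_t)+M\Big\|\Big[\sum_t\xi_tG(v_t)\Big]_+\Big\|_1.$$

It remains to minimize $J$ to within $\varepsilon/4$. This convex function has $O(S)$ variables, and a value and subgradient cost $O(S^2)$. It is Lipschitz in $\|\cdot\|_1$ with constant $E=\max_t\{f_0(v_t)+M\|G(v_t)\|_1\}$, and $\log(1+E)=\tilde O(1)$.

Apply Lemma A.5 to the subgradients of $J(\xi)+E|\mathbf e^\top\xi-1|$ on the unit cube. By convexity, the best returned point is $\varepsilon/4$-optimal after an expected $\tilde O(S^3)$ operations. Normalize this point, taking any probability vector if it is zero. This moves it by $|\mathbf e^\top\xi-1|$ in $\|\cdot\|_1$, so the penalty covers any increase in $J$.

The resulting probability vector satisfies $J(\xi)\le Z(\tau')+3\varepsilon/4$. Since $f_0$ is convex and $G$ is affine, $\bar v=\sum_t\xi_tv_t$ satisfies (12). □

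**Proof of Proposition 4.3.** Append a coordinate so that $\mathbf e^\top a_j=0$ for all $j$, and call the new dimension $n$. Scale all points by a common positive factor so that $\|a_j\|_\infty\le1/n$. Neither step affects whether $0$ lies in their convex hull.

Use the $S=n+3$ states $0,1,\dots,n,\mathrm{goal},\mathrm{end}$, with $d$ uniform. Action $j$ in state $0$ leads to $\{1,\dots,n\}$ with distribution $\mathbf e/n+a_j$. Every action in states $1,\dots,n$ leads to $\mathrm{goal}$, and every action in the last two states leads to $\mathrm{end}$. The reward is one at $\mathrm{goal}$ and zero elsewhere. Set

$$w=\mathbf e_{\rm goal},\qquad\beta=\frac{n+\gamma}S,\qquad\tau=\frac1S+\gamma\beta,\qquad Z_0=\frac{\gamma\beta}{\kappa_q(nA)^{1/q}}.$$

Every policy has nominal return $\tau$, so (7) is feasible. Its minimum is attained by compactness. Write $y=y^{\rm goal}$, which has $nA$ free entries. Any feasible point satisfies

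$$\beta\le\mathbf e^\top y\le\sum_{s=1}^n\mathbf e^\top u_s\le\frac nS+\gamma\mathbf e^\top u_0\le\beta.$$

All these inequalities are therefore tight. In particular, $u_0=\pi/S$ for some $\pi\in\Delta^A$, and

$$\sum_ay_{s,a}=\frac\beta n+\frac\gamma S\Big(\sum_j\pi_ja_j\Big)_s\qquad(s=1,\dots,n).$$

By Hölder's inequality, the objective $\gamma\|y\|_{q^*}/\kappa_q$ is at least $Z_0$. Since $q^*>1$, equality holds only if the $nA$ entries of $y$ are equal, which forces $\sum_j\pi_ja_j=0$.

Conversely, given such a $\pi$, use it in state $0$ and use uniform actions elsewhere. Let $u$ be the nominal occupancy measure, and set $y_i^s=u_i$ whenever $\hat p_{i,s}>0$. This point is feasible and has objective value $Z_0$. □

## B. Discussions on Computation Complexities

| Source | Distance | Unknowns | Cost | Guarantee |
|---|---|---|---|---|
| Ruan et al. (2023), PDA | $L_\infty$ | $\Theta(S^3A)$ | $\tilde O(S^3A)$ per iteration | gap $O(1/K)$ against each fixed comparison point |
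| Theorem 4.1 | $L_\infty$ and row-max norms | $S+1$ | $\tilde O(m/(1-\gamma))$ in total | $\varepsilon$-solution |
| Theorem 4.1 | rectangular | $S+1$ | $\tilde O(1/(1-\gamma))$ Bellman updates and passes over $\hat p$ | $\varepsilon$-solution |
| Theorem 4.2 | $L_q$, $1\le q\le\infty$ | $m+SA$ | expected $\tilde O(Sm+S^3)$ in total | $\varepsilon$-solution |

For the $L_\infty$-norm, the two theorems together give $\tilde O(\min\{m/(1-\gamma),\,Sm+S^3\})$. Any solver that writes down all variables of the earlier conic program needs $\Omega(S^3A)$ operations. Ruan et al. (2023) also describe randomized block variants of PDA with cheaper iterations, but give no convergence rate for them.

## C. Limitations

The results are theoretical, and no experiments are reported. Distances that are neither rectangular nor absolute norms are not covered. One example is the KL divergence summed over all rows, for which the reformulation of Ruan et al. (2023) remains available. The algorithms require $\tau<Z_{\rm N}$ and depend polylogarithmically on the margin. Proposition 4.3 is a reduction, not an unconditional lower bound.
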